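\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Conversion of block data into upper order\\
statistics of a complete sample}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} Suppose that only the $r+1$ largest values are
recorded in each of $k$ blocks. We ask how many upper order statistics of a
complete sample these data can imitate when the distribution is unknown. We
give a thinning rule and show that it asymptotically attains Le Cam's
deficiency, which we compute for blocks of arbitrary sizes. For equal blocks
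the answer is about $c_rk$, where $c_0=1/e$ and $c_1\approx0.840$. The
transition takes place in a window of width $k^{2/3}$ and has an explicit
profile. If the density has smoothness $s$, the constant $c_r$ is unchanged,
but the window widens to $k^{1-1/(6s+3)}$. The opposite conversion requires
about $k\log k$ order statistics.

\vspace{15pt}
\noindent{\bf 2020 Mathematics Subject Classification:} 62G32, 62B15}

\section{Introduction}\label{intro}

Most methods of extreme value statistics take as their input the $K$ largest
values in a sample of size $N$. For heavy-tailed distributions, examples are
the estimators of the tail index and of high quantiles due to
Hill~\cite{Hill} and Weissman~\cite{Weissman}, the estimators of the
second-order parameter in Gomes et al.~\cite{GHP}, and the confidence regions
in Peng and Qi~\cite{PengQi}. Many others can be found in de Haan and
Ferreira~\cite{HF}.

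Published records often have a different form: they list a few of the largest
values of each year, site or company. Estimators of the tail index from such
block data were given by Paulauskas~\cite{Paulauskas} and Qi~\cite{Qi}. Qi,
Xie and Yang~\cite{QXY} added estimators and confidence intervals for high
quantiles, and noted in their Remark~4 that the complete-sample estimators of
the second-order parameter are not available in this setting. Chen et
al.~\cite{CLZ1,CLZ2} adapted such an estimator, and many other threshold
methods, by letting the number of values used in each block diverge. The two
sampling schemes have been compared one estimator at a time, or within a
parametric model; see Ferreira and de Haan~\cite{FH}, B\"ucher and
Zhou~\cite{BZ}, and the related studies of B\"ucher and Haufs~\cite{BH} and
Belzile and Davison~\cite{BD}.

In this paper we convert the data instead of adapting the methods. Can block
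data be turned, without knowledge of the distribution, into a vector that has
nearly the law of the $K$ largest values of a complete sample from the same
distribution? If so, how large can $K$ be? The smallest error of such a
conversion is the deficiency of Le Cam~\cite{LeCam}. When it is small, every
complete-sample estimator, test and confidence interval can be used on block
data and keeps its properties.

We find an asymptotic formula for this deficiency and a rule that attains it.
It follows that $k$ block maxima are worth $k/e$ upper order statistics, and
that the two largest values of $k$ blocks are worth $0.840k$. We determine
the next term of the answer, and show that smoothness of the density affects
this term but not the leading one. We also solve the opposite problem. As far
as we know, neither deficiency has been studied before.

Several of our tools are borrowed. Thinning according to an intensity is due
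to Lewis and Shedler~\cite{LS} and Ogata~\cite{Ogata}. The exponential
representation of pooled censored samples is standard in progressive
censoring (Balakrishnan and Cramer~\cite{BC}), where Guilbaud~\cite{Guilbaud}
wrote censored order statistics as mixtures of ordinary ones. The sample
amplification problem of Axelrod et al.~\cite{AGSV,AGHSV} concerns the
deficiency between two complete samples. From that work we take the ideas of
mixing real with estimated points, and of obtaining lower bounds from Bayes
risks in product models. Approximations of upper order statistics in total
variation are treated in Reiss~\cite{Reiss}, and Di Tillio et al.~\cite{DOS}
compare the information in order statistics from samples of different sizes.

Section~\ref{main} contains the conversion rule and the formula for the
deficiency. Section~\ref{equal} treats blocks of equal size, and
Section~\ref{numerical} lists the resulting constants. The proofs are
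collected in Section~\ref{proofs}.

\section{Conversion of block data}\label{main}

Let $F$ be a continuous distribution function. There are $k$ independent
blocks, and the $i$-th block consists of $m_i$ independent observations from
$F$. Its $r_i+1$ largest values are recorded, where $0\le r_i<m_i$. The
numbers $m_i$ and $r_i$ are known, and so is the block of each recorded
value. We write $\bX$ for these data and set $n=\sum_im_i$. This is the
setting of \cite{QXY}, with $r_i=0$ also allowed.

Let $\bT_{N,K}$ be the vector of the $K$ largest among $N$ independent
observations from $F$. A \emph{conversion} is a randomized map $\Psi$ that
does not depend on $F$. For a class $\cF$ of continuous distribution
functions, the deficiency is
\[
\delta_{\cF}(N,K)=\inf_{\Psi}\sup_{F\in\cF}
d_{TV}\big(\Psi(\bX),\bT_{N,K}\big),
\]
where $d_{TV}(Y,Z)=\sup_E|P(Y\in E)-P(Z\in E)|$. It is nondecreasing in $K$.

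The design will enter our results through the nonincreasing function
\[
a(u)=\sum_{i=1}^km_iP\big(\Bin(m_i-1,u)\le r_i\big),\qquad 0\le u\le1.
\]
This is the mean density of the recorded values on the scale $u=1-F(x)$.

We propose the following \emph{thinning rule}. Pool the recorded values and
scan them in decreasing order, $R_1>R_2>\cdots$. Suppose that $j_i$ values
of block $i$ have been scanned before $R_l$. Set
\[
A_l=\sum_{i=1}^k(m_i-j_i)1\{j_i\le r_i\},\qquad
B_l=N-\#\{\mbox{values kept before }R_l\},
\]
and keep $R_l$ with probability $\min(1,B_l/A_l)$. The output $\mathbf W$
consists of the first $K$ kept values. It is completed arbitrarily if fewer
than $K$ are kept.

\begin{theorem}\label{thm1}
Let $u\in(0,1)$ satisfy $K\le Nu$ and $N\le(1-u)a(u)$. Then for every
continuous $F$,
\[
d_{TV}(\mathbf W,\bT_{N,K})\le
\exp\Big(-\frac{2\{(1-u)a(u)-N\}^2}{\sum_im_i^2}\Big)
+\exp\Big(-\frac{(Nu-K)^2}{2Nu}\Big).
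\]
\end{theorem}

Next we show that the rule cannot be improved. Call $\cF$ \emph{rich} if
there is a continuous $F_0$ such that $\cF$ contains every continuous $F$
that agrees with $F_0$ on some half-line $[x_0,\infty)$ with $F_0(x_0)<1$.
The class of all continuous distributions is rich. So is the class of
continuous heavy-tailed distributions, even if the tail index and the
second-order condition of \cite{QXY} are fully specified.

In the next theorem $k$, $m_i$, $r_i$, $N$ and $K$ all vary along a sequence,
and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm2}
Assume that $\cF$ is rich and
\begin{equation}\label{cond}
K\to\infty,\qquad K/N\to0,\qquad \max_im_i=o(NK^{-3/4}).
\end{equation}
Then
\[
\delta_{\cF}(N,K)=2\Phi(\Delta/2)-1+o(1),\quad\mbox{where}\quad
\Delta^2=\frac1N\int_0^{K/N}\big(N-a(u)\big)_+^2\,du.
\]
The error of the thinning rule is at most $2\Phi(\Delta/2)-1+o(1)$,
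uniformly over all continuous $F$.
\end{theorem}

\noindent{\bf Remark 1.} The last part of \eqref{cond} says that each block
is expected to contain $o(K^{1/4})$ observations above the
$(1-K/N)$-quantile. The $m_i$ need not be comparable, and the $r_i$ are
unrestricted.

\section{Blocks of equal size}\label{equal}

In this section $m_i=m$ and $r_i=r$, where $r\ge0$ is fixed and
$k,m\to\infty$. For a fixed $\varepsilon\in(0,1)$, we measure the worth of
the block data by
\[
K_\varepsilon(\cF)=\max\{K:\ \delta_{\cF}(N,K)\le\varepsilon
\mbox{ for some }N\ge K\}.
\]
Let $K_*=\max_uua(u)$, and let $u_*$ be a point where the maximum is
attained. Put
\[
Q(t)=e^{-t}\sum_{j=0}^r\frac{t^j}{j!},\qquad c_r=\max_{t>0}tQ(t).
\]
The maximizer $t_r$ is the unique positive root of
$\sum_{j\le r}t^j/j!=t^{r+1}/r!$. We shall see that $mu_*\to t_r$ and
$K_*=c_rk(1+O(1/m))$.

\begin{theorem}\label{thm3}
Let $\cF$ be rich. If $K=K_*+(x+o(1))K_*^{2/3}$ with $x>0$, then
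\[
\inf_{N\ge K}\delta_{\cF}(N,K)\to2\Phi\big(\sqrt{x^3/12}\big)-1,
\]
and the thinning rule with $N=[a(u_*)]$ attains this limit. Consequently,
with $z=\Phi^{-1}((1+\varepsilon)/2)$,
\[
K_\varepsilon(\cF)=K_*+(1+o(1))\big(12z^2K_*^2\big)^{1/3}.
\]
\end{theorem}

\noindent{\bf Remark 2.} Fix $\alpha\in(0,1/2)$, and take
$N=[(1-\alpha)a(u_*)]$ and any $K\le(1-2\alpha)K_*$. By Theorem~\ref{thm1}
with $u=u_*$, the error is eventually below $2e^{-ck}$ for some $c>0$. Thus
limit laws and expansions of coverage probabilities carry over from
$\bT_{N,K}$ to $\mathbf W$. This applies to Weissman's estimator, to the
confidence regions of \cite{PengQi}, and to the estimators of the
second-order parameter asked for in \cite{QXY}, each under its usual
conditions on $(N,K)$.

\vspace{10pt}

\noindent{\bf Remark 3.} If one insists on $N=n$, the rule keeps every value.
In this case $1-a(t/m)/n\sim t^{r+1}/(r+1)!$ as $t\to0$. For
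$K\sim xk^{(2r+2)/(2r+3)}$, Theorem~\ref{thm2} therefore gives
\[
\delta_{\cF}(n,K)\to2\Phi\Big(\frac{x^{r+3/2}}{2(r+1)!\sqrt{2r+3}}\Big)-1.
\]
Hence $K$ can be of order $k$ only if the nominal sample size is reduced.

\vspace{10pt}

A rich class contains irregular densities, which prevent a conversion from
inventing new values. One may hope to do much better when the density is
smooth. Fix $s>0$ and $0<\gamma_1\le\gamma_2<\infty$. Let $\cF_s$ consist of
the distribution functions
\begin{equation}\label{smooth}
F(x)=\exp\Big(-\int_{-\infty}^{-\log x}\lambda(y)\,dy\Big),\quad x>0,
\qquad \lambda(y)=\gamma^{-1}e^{y/\gamma}h(y),
\end{equation}
where $\gamma\in[\gamma_1,\gamma_2]$, $h(y)\to1$ as $y\to-\infty$, and
$\|h-1\|_{C^s(\mathbb R)}\le1/2$ for the usual H\"older norm. These
distributions are heavy-tailed, with $1-F(x)\sim x^{-1/\gamma}$. The choice
$h=1$ gives the Fr\'echet law.

\begin{theorem}\label{thm4}
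For every $s>0$ and $\varepsilon\in(0,1)$ there are constants
$0<c<C<\infty$ such that, eventually,
\[
ck^{1-1/(6s+3)}\le K_\varepsilon(\cF_s)-K_*\le Ck^{1-1/(6s+3)}.
\]
In particular $K_\varepsilon(\cF_s)\sim c_rk$.
\end{theorem}

The conversion that attains this order combines thinning with the insertion
of points drawn from an estimated hazard rate.

Finally, let $\delta^*_{\cF}(N,K)$ be the deficiency in the opposite
direction, that is, the smallest uniform error in converting $\bT_{N,K}$
into $\bX$.

\begin{theorem}\label{thm5}
Let $\cF$ be rich and $(\log k)^2=o(m)$. If
$K=k(\log k+r\log\log k+x+o(1))$ with $x\in\mathbb R$, then
\[
\inf_{N\ge K}\delta^*_{\cF}(N,K)\to1-\exp(-e^{-x}/r!),
\]
and the limit is attained with $N=n$.
\end{theorem}

The limit is that of the coupon collector problem of Erd\H os and
R\'enyi~\cite{ER}. What the theorem adds is that no conversion, from any
sample size, improves on allocating the values to blocks at random.

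\section{Numerical comparison}\label{numerical}

Table~\ref{table1} lists the constants of Section~\ref{equal}. They are
computed from the equation for $t_r$; no simulation is involved. For $r=1$,
the case simulated in \cite{QXY}, $t_1$ is the golden ratio and
$c_1=t_1^3e^{-t_1}$.

\begin{table}[!htb]
\caption{Limits of $N/n$, of $K_\varepsilon/k$, and of the fraction of
recorded values that are kept, for the optimal conversion}
\label{table1}\centering
\begin{tabular}{c|c|ccc}\hline\hline
$r$&$t_r$&$Q(t_r)$&$c_r$&$c_r/(r+1)$\\ \hline
0&1.000&0.368&0.368&0.368\\
1&1.618&0.519&0.840&0.420\\
2&2.270&0.604&1.371&0.457\\
3&2.945&0.660&1.942&0.486\\
4&3.640&0.699&2.544&0.509\\ \hline
\end{tabular}
\end{table}

The number $c_rk$ is what block data guarantee for all statistical problems
at once. A method designed for one parameter can do better. For $r=1$, Qi's
estimator of $\gamma$ has asymptotic variance $\gamma^2/k$, whereas Hill's
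estimator on the converted sample has variance $\gamma^2/(0.840k)$. For $K$
well between $c_rk$ and $k\log k$, Theorems~\ref{thm3} and \ref{thm5} show
that neither sampling scheme can replace the other.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line
to line. We use standard facts on counting processes: Lenglart's inequality,
the martingale central limit theorem, Girsanov's theorem, and the fact that
an intensity depending only on the past of the process determines its law.
See Andersen et al.~\cite{ABGK} and Br\'emaud~\cite{Bremaud}.

Call $1-F(x)$ the \emph{level} of $x$. The levels of the observations are
independent and uniform, and they determine the observations almost surely.
Let $N_i(u)$ be the number of observations in block $i$ with level at most
$u$. Let $I(u)$ and $J(u)$ be the numbers of recorded and of kept values with
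level at most $u$, the thinning being continued beyond the $K$-th kept value.
Set
\[
A(u)=\sum_i\big(m_i-N_i(u)\big)1\{N_i(u)\le r_i\},\qquad B(u)=N-J(u),
\]
and $\tA(u)=A(u)/(1-u)$, $\tB(u)=B(u)/(1-u)$. Then $I$ has intensity $\tA$,
$J$ has intensity $\min(\tA,\tB)$, and $\E\tA(u)=a(u)$. Write
$m^*=\max_im_i$.

If fewer than $N$ values have been kept when the data are exhausted, we
prolong the scan by fictitious steps with $A_l=0$. All of them are kept, and
we stop when $N$ steps have been kept. Put $\tau_l=-\log F(R_l)$, with
$\tau_l=\infty$ for a fictitious step.

\begin{lemma}\label{lem1}
We can write $\tau_l=\sum_{j\le l}E_j/A_j$, where the $E_j$ are independent
unit exponential variables, independent of the block labels and of the
decisions to keep. Let $\tau_l'=\sum_{j\le l}E_j/\max(A_j,B_j)$. Then the
$\tau'_l$ of the kept steps are distributed as the order statistics of $N$
unit exponential variables.
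\end{lemma}

\noindent{\it Proof.} Before step $l$, the variables $-\log F(X)-\tau_{l-1}$
of the $A_l$ observations counted in $A_l$ are conditionally independent unit
exponentials. Their minimum has rate $A_l$ and is independent of the index
attaining it. This gives the first statement.

For the second, it suffices to show that, given the past before step $l$, the
$\tau'$-time to the next kept step is exponential with rate $B=B_l$. This is
clear if $A_l\le B$. If $A_l=A>B$, backward induction shows that its Laplace
transform is
\[
\frac{A}{A+\theta}\Big(\frac BA+\Big(1-\frac BA\Big)\frac{B}{B+\theta}\Big)
=\frac{B}{B+\theta},
\]
as required. \qed

\begin{lemma}\label{lem2}
For $u\le1/2$,
\[
|a'(u)|\le2m^*a(u),\qquad \Var A(u)\le ua(u)+2m^*u|a'(u)|.
\]
\end{lemma}

\noindent{\it Proof.} By additivity it is enough to consider one block. Let
$Z$ have the $\Bin(m-1,u)$ distribution and put $d=m-1-r$. Then
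$-a'(u)=mdP(Z=r)/(1-u)$, which gives the first bound. By the Efron--Stein
inequality,
\[
\Var A(u)\le mu\{P(Z<r)+(d+1)^2P(Z=r)\}.
\]
The second bound follows since $(d+1)^2\le1+2md$. \qed

\vspace{10pt}

Put $w=K/N$ and $\eta(u)=(1-a(u)/N)_+$, so that $\Delta^2=N\int_0^w\eta^2$.

\begin{lemma}\label{lem3}
Under \eqref{cond} there is $\kappa=o(K)$ with $\kappa/\sqrt K\to\infty$ and
the following property. If $w_j=(K+j\kappa)/N$ and
$\mathcal U=\{u\le w_2:a(u)\le(1+K^{-1/4})N\}$, then
\begin{gather*}
\eta(w_2)=o(1+\Delta^{2/3}),\qquad
N\int_{w_{-1}}^{w_2}\eta^2=o(1+\Delta^{4/3}),\\
\frac1N\int_{\mathcal U}\Var\tA(u)\,du=o(1+\Delta^{2/3}).
\end{gather*}
\end{lemma}

\noindent{\it Proof.} Let $L=\max(1,m^*w)$. By \eqref{cond},
$L=o(K^{1/4})$, so we can choose $\kappa$ with $\kappa/\sqrt K\to\infty$ and
$\kappa(L/K)^{2/3}\to0$. The function $\eta$ is nondecreasing, and by
Lemma~\ref{lem2} it has Lipschitz constant $2L/w$ on $[0,1/2]$. Hence
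$\eta\ge\eta(w)/2$ on an interval of length $w\eta(w)/(4L)$ ending at $w$,
and $\Delta^2\ge K\eta(w)^3/(16L)$. It follows that
\[
\eta(w_2)\le\eta(w)+4L\kappa/K\le C(1+\Delta^{2/3})(L/K)^{1/3}.
\]
This gives the first two statements, and also
$L\eta(w_2)=o(1+\Delta^{2/3})$. The total variation of $a$ on $\mathcal U$ is
at most $N(K^{-1/4}+\eta(w_2))$. By Lemma~\ref{lem2}, the expression in the
third statement is therefore at most $C(w^2+LK^{-1/4}+L\eta(w_2))$. \qed

\vspace{10pt}

The next lemma applies to any two block designs. Note that $\bT_{N,K}$ is a
design with a single block. For a bounded function $g\ge0$ on $[0,1]$ with
finitely many discontinuities, let $S(\bX)$ be the sum of $g$ over the levels
of the recorded values. Its law does not depend on $F$.

\begin{lemma}\label{lem4}
If $\cF$ is rich, then for every conversion $\Psi$ and every real $v$,
\[
\sup_{F\in\cF}d_{TV}(\Psi(\bX),\bX')\ge P(S(\bX')>v)-P(S(\bX)\ge v).
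\]
\end{lemma}

\noindent{\it Proof.} Divide $[0,1]$ into $d$ equal cells, and every cell but
the first into $q$ equal parts. In each of these cells select one part
uniformly and independently. Let $G$ give mass $1/d$, spread uniformly, to
the first cell and to each selected part. Then $F=1-G(1-F_0)$ belongs to
$\cF$. We work on the known scale $1-F_0(x)$, on which the observations have
distribution function $G$. The law of their cell numbers does not depend on
$G$ or $q$.

Let $S_d$ be defined as $S$, with $g$ evaluated at the left endpoints of the
cells. Let $\mathcal E_G$ be the set of outputs for which $S_d>v$ and all
points lie in selected parts of distinct cells. Then
\[
P(\bX'\in\mathcal E_G)\ge P(S_d(\bX')>v)-o(1)
\quad\mbox{as }d\to\infty,
\]
uniformly in $G$ and $q$.

The likelihood of $\bX$ involves $G$ and $G'$ only at the recorded points. It
therefore depends only on the selections in the cells occupied by $\bX$.
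Given $\bX$ and $\Psi(\bX)$, the other selections remain uniform. If
$\Psi(\bX)$ has a point in an unoccupied cell, it thus belongs to
$\mathcal E_G$ with conditional probability at most $1/q$. If it has no such
point and belongs to $\mathcal E_G$, then $S_d(\bX)>v$, because $g\ge0$. On
average over $G$ we obtain
\[
P(\Psi(\bX)\in\mathcal E_G)\le P(S_d(\bX)>v)+1/q.
\]
Let $q\to\infty$ and then $d\to\infty$. Since $S_d$ converges in law to $S$
for both designs, the lemma follows. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm1}.} Suppose that $A(u)\ge N$. Then
$A_l\ge B_l$, and hence $\tau_l=\tau_l'$, for all $l\le I(u)+1$. If in
addition at least $K$ of the kept $\tau_l'$ lie below $-\log(1-u)$, the first
$K$ kept terms of the two sequences coincide. By Lemma~\ref{lem1},
\[
d_{TV}(\mathbf W,\bT_{N,K})\le P(A(u)<N)+P(\Bin(N,u)<K).
\]
Now $A(u)$ has mean $(1-u)a(u)$ and is a sum of independent terms with values
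in $[0,m_i]$. The inequalities of Hoeffding and Chernoff complete the proof.
\qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm2}.} Passing to a subsequence, we may
assume that $\Delta\to\Delta_0\in[0,\infty]$.

\emph{Upper bound.} We may assume $\Delta_0<\infty$. Write
$\|f\|^2=N^{-1}\int_0^{w_2}f^2$. For $u\in[0,w_2]\setminus\mathcal U$,
Chernoff's bound for independent summands in $[0,m^*]$ gives
\[
P(\tA(u)<N)\le\exp\big(-K^{-1/2}N/(8m^*)\big)\le\exp(-K^{1/4})
\]
eventually. This set therefore contributes at most $2K\exp(-K^{1/4})$ to
$\E\|(N-\tA)_+\|^2$. On $\mathcal U$ we use
$(N-\tA)_+\le N\eta+|\tA-a|$ and Lemma~\ref{lem3}. Together these give
\begin{equation}\label{e1}
\|(N-\tA)_+\|\le\Delta_0+o_p(1).
\end{equation}

Put $D=(\tB-\tA)_+$. Since $J$ has intensity $\tB-D$,
\begin{equation}\label{e2}
\tB(u)=N+\int_0^u\frac{D(v)}{1-v}\,dv-M(u),
\end{equation}
where $M$ is a martingale with $\E M(u)^2\le8Nu$ for $u\le1/2$. Consequently
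\[
\|D\|\le\|(N-\tA)_+\|+\|M\|+2w_2\|D\|.
\]
As $\|M\|=O_p(w)$, \eqref{e1} yields $\|D\|\le\Delta_0+o_p(1)$. In particular
$\int_0^{w_2}D=O_p(\sqrt K)$, and \eqref{e2} shows that
$J(w_j)=K+j\kappa+O_p(\sqrt K)$ for $j=1,2$. Thus, with probability tending
to one, the $K$-th kept value has level at most $w_1$. Moreover
$\tB/N\to1$ in probability, uniformly on $[0,w_2]$.

Let $H=D/\tB=(1-A/B)_+$. Once $A<B$, every value is kept and $B-A$ cannot
decrease. Hence $H$ is nondecreasing, and
\[
\kappa H(w_1)^2\le N\int_0^{w_2}H^2\le\Delta_0^2+o_p(1).
\]
So $H(w_1)=o_p(1)$. The integral $\int_0^{w_1}H(u-)^2dJ(u)$ has compensator
at most $\int_0^{w_1}H^2\tB\le\Delta_0^2+o_p(1)$. Its martingale part has
predictable variation at most $H(w_1)^2\int_0^{w_1}H^2\tB=o_p(1)$. Put
$\eta_l=(1-A_l/B_l)_+$, with $l$ ranging over the steps up to the $K$-th kept
one. By Lenglart's inequality,
\begin{equation}\label{e3}
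\max_l\eta_l=o_p(1),\qquad \sum_l\eta_l^2\le\Delta_0^2+o_p(1).
\end{equation}

Now condition on the labels and decisions, which determine the $\eta_l$. By
Lemma~\ref{lem1}, $(\tau_l)$ and $(\tau'_l)$ have independent exponential
increments. Under the law of the second sequence, the log-likelihood ratio is
$\sum_l\{\log(1-\eta_l)+\eta_lE_l\}$. If $\max_l\eta_l\to0$ and
$\sum_l\eta_l^2\to\sigma^2$, it converges in law to
$N(-\sigma^2/2,\sigma^2)$, and the total variation distance tends to
$2\Phi(\sigma/2)-1$. Averaging over the labels and decisions, and using
\eqref{e3} and Lemma~\ref{lem1}, we obtain the upper bound. None of these
estimates depends on $F$.

\emph{Lower bound.} We may assume $\Delta_0>0$. Apply Lemma~\ref{lem4} with
$g=\eta1_{[0,w_{-1}]}$, and put $\mu=N\int g$ and $\sigma^2=N\int g^2$. By
Lemma~\ref{lem3}, $\sigma\sim\Delta$.

With probability tending to one, fewer than $K$ of $N$ uniform variables
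$U_j$ lie below $w_{-1}$. On this event $S(\bT_{N,K})=\sum_{j\le N}g(U_j)$,
and this sum has mean $\mu$ and variance $\sigma^2(1+O(w))$. For the block
data, $\int ga=\mu-\sigma^2$, so
\[
S(\bX)-\mu+\sigma^2=\int g\,(dI-\tA\,du)+\int g\,(\tA-a)\,du.
\]
The first term on the right is a martingale with variance
$\int g^2a\le\sigma^2$. Since $g$ vanishes outside $\mathcal U$, the
Cauchy--Schwarz inequality and Lemma~\ref{lem3} show that the second term has
second moment $o(\sigma^2(1+\Delta^{2/3}))$. Take $v=\mu-\sigma^2/2$.

If $\Delta_0=\infty$, all these variances are $o(\sigma^4)$, and Chebyshev's
inequality gives $\delta_{\cF}\to1$. If $\Delta_0<\infty$, then
$\sup g\to0$. The same Cauchy--Schwarz bound shows that the predictable
variation $\int g^2\tA$ tends to $\Delta_0^2$ in probability. Hence
$S(\bT_{N,K})-\mu$ and $S(\bX)-\mu+\sigma^2$ both converge in law to
$N(0,\Delta_0^2)$, and Lemma~\ref{lem4} gives
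$\liminf\delta_{\cF}\ge2\Phi(\Delta_0/2)-1$. \qed

\vspace{10pt}

From now on the blocks are equal. Put $Q_m(t)=a(t/m)/n$. On compact sets
$Q_m-Q=O(1/m)$ and $Q_m'\to Q'$ uniformly. Also
\begin{equation}\label{e4}
Q_m(t)\le2^r\big(1-t/(2m)\big)^{m-1}\le2^re^{-t/4},\qquad 0\le t\le m.
\end{equation}
Thus $mu_*\to t_r$ and $K_*=c_rk(1+O(1/m))$. Since
$a'(u_*)=-a(u_*)/u_*$, we also have
\begin{equation}\label{e5}
a((1+\theta)u_*)=a(u_*)\{1-\theta+o(\theta)\}\quad\mbox{if }\theta\to0.
\end{equation}

\noindent{\it Proof of Theorem~\ref{thm3}.} Consider any sequence $N\ge K$.
By passing to a subsequence, we may assume that $mw$ is bounded or tends to
infinity.

If $mw$ is bounded, then \eqref{cond} holds. Since $a(u)\le K_*/u$, the
substitution $v=Nu$ gives
\[
\Delta^2\ge\int_{K_*}^K(1-K_*/v)^2\,dv\to x^3/3.
\]
For $N=[a(u_*)]$, \eqref{e5} shows that $\Delta^2\to x^3/3$.

If $mw\to\infty$, take $g=1_{[w/4,1]}$ in Lemma~\ref{lem4}. Then
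$S(\bT_{N,K})\ge K/2$ with probability tending to one, whereas
$\E S(\bX)=k\int_{mw/4}^mQ_m=o(k)$ by \eqref{e4}. So $\delta_{\cF}\to1$.

The first statement now follows from Theorem~\ref{thm2}. The second follows
from the first and the monotonicity of $\delta_{\cF}$ in $K$. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm4}.} Let $b=k^{-1/(2s+1)}$ and write
$K=(1+\theta)K_*$, where $\theta\to0$ and $\theta\sqrt k\to\infty$. By
monotonicity in $K$, it suffices to prove the following along any
subsequence.
\begin{description}
\item[(a)] If $\theta^3/b\to0$, then $\delta_{\cF_s}(N,K)\to0$ for
$N=[a(u_*)]$.
\item[(b)] If $\theta^3/b\to\infty$, then $\delta_{\cF_s}(N,K)\to1$ for
every choice of $N\ge K$.
\end{description}
We use the time $y=-\log x$, in which each observation has the hazard rate
$\lambda$ of \eqref{smooth}. The processes $I$, $J$, $A$ and $B$ are indexed
by time or by level, as convenient.

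\emph{Proof of} (a). Let $y_1$ and $y_2$ be the times with levels
$u_1=(1-\theta)u_*$ and $u_2=(1+2\theta)u_*$. Uniformly over $\cF_s$, we have
$y_2-y_1\le C\theta$. On $[y_1-1,y_2]$ the function $m\lambda$ is bounded in
$C^s$, and it takes values in a fixed interval
$[\lambda_-,\lambda_+]\subset(0,\infty)$.

Choose a bounded kernel $\omega$ on $[0,1]$ with integral one whose moments
of integer orders $1\le j<s$ vanish. Let $\widehat\lambda(y)$ be the
one-sided Ramlau-Hansen~\cite{RH} estimator
\[
\frac1b\int_{[y-b,y)}\omega\Big(\frac{y-v}{b}\Big)\frac{dI(v)}{A(v-)},
\]
truncated to $[\lambda_-/m,\lambda_+/m]$. It is predictable and does not
involve $F$. By Chebyshev's inequality, $A(y_2)\ge cn$ except with
probability $O(1/k)$. On that event, and for $y\in[y_1,y_2]$, the error
before truncation is the sum of a bias $O(b^s/m)$ and a martingale integral
over $\{A(v-)\ge cn\}$ with variance $O(1/(m^2kb))$. Hence
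\begin{equation}\label{e6}
\E\big(\widehat\lambda(y)/\lambda(y)-1\big)^2\le Cb^{2s},
\qquad y_1\le y\le y_2.
\end{equation}

The conversion is as follows. Run the thinning rule, and at the same time
insert artificial points at rate $(B-A)_+\widehat\lambda$. Here $J$ counts
both kept and inserted points, and $B=N-J$ as before. Output the first $K$
points of $J$. With $H=(1-A/B)_+$, the intensity of $J$ is
\[
B\lambda\{1+H(\widehat\lambda/\lambda-1)\}.
\]

Let $T=\min(y_2,\inf\{y:H(y)>3\theta1\{y\ge y_1\}\})$. For the analysis,
replace $\widehat\lambda$ by $\lambda$ after time $T$, and call the resulting
law $P^*$. Under $P^*$ the intensity of $J$ is $(N-J)\lambda(1+\zeta)$, where
$\zeta$ vanishes outside $[y_1,y_2]$ and
$|\zeta|\le3\theta|\widehat\lambda/\lambda-1|\le C\theta$. By Girsanov's
theorem there is an equivalent law $P^\circ$ under which the intensity is
$(N-J)\lambda$. Under $P^\circ$ the points of $J$ form exactly a sample of
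size $N$ from $F$. Since $(1+\zeta)\log(1+\zeta)-\zeta\le\zeta^2$, it follows
from \eqref{e6} that
\[
\mathrm{KL}(P^*\|P^\circ)\le\E^*\int_{y_1}^{y_2}N\lambda\zeta^2\,dy
\le Ck\theta^3b^{2s}=C\theta^3/b\to0.
\]
By Pinsker's inequality the two laws are within $o(1)$ in total variation.

It remains to show that $P^*(T=y_2,\ J(y_2)\ge K)\to1$, because on this event
the replacement does not affect the output. Under $P^\circ$, and hence under
$P^*$,
\[
\sup_{u\le u_2}|\tB(u)-N|=O_p(\sqrt k),\qquad
J(y_2)=K+\theta K_*+O_p(\sqrt k).
\]
Since $A$ drops by at least one at each recorded value, we have
$d\tA\le-(dI-\tA\,du)/(1-u)$. The right side is the differential of a
martingale whose variance at $u_2$ is $O(k)$. So for $j=1,2$,
\[
\inf_{u\le u_j}\tA(u)\ge\tA(u_j)-O_p(\sqrt k)=a(u_j)-O_p(N/\sqrt k).
\]
By \eqref{e5} and $\theta\sqrt k\to\infty$, with probability tending to one
we have $H=0$ up to $y_1$ and $H\le3\theta$ up to $y_2$. All estimates are
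uniform over $\cF_s$, and (a) is proved.

\emph{Proof of} (b). We first reduce the problem to two Poisson processes.
Let $u_1=(1-\theta/2)w$ if $w\le1/2$, and $u_1=1/4$ otherwise. Let
$u_2=(1+\theta/20)u_1$. Using $a(u)\le K_*/u$ in the first case and
\eqref{e4} in the second, we have eventually
\[
a(u_1)\le(1-\theta/3)N,\qquad Nu_2\le(1-\theta/4)K,\qquad Nu_1\asymp k.
\]
Take $\gamma=\gamma_1$ and $\lambda_0(y)=\gamma^{-1}e^{y/\gamma}$, and let
$y_1$ have level $u_1$ under $\lambda_0$. Put $d=[c_0\theta/b]$ and
$y_2=y_1+db$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$,
and define
\[
\varphi_j(y)=c_0b^s\varphi\Big(\frac{y-y_1}{b}-j+1\Big),\qquad
\lambda_\xi=\lambda_0\Big(1+\sum_{j=1}^d\xi_j\varphi_j\Big),
\quad\xi\in\{-1,1\}^d.
\]
If the constant $c_0$ is small enough, all these hazard rates define members
of $\cF_s$, and the level of $y_2$ is at most $u_2$ for each of them. Set
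\[
\ell_1=(1-u_1)(1-\theta/4)N,\qquad \ell_2=(1-u_1)(1-\theta/8)N,
\]
and let $\Pi_i$ be a Poisson process with intensity $\ell_i\lambda_\xi$ on
$[y_1,y_2]$.

The block data can be generated from $\Pi_1$ with error $o(1)$. Indeed,
$\Var A(u)\le ma(u)\le Ck/u^2$ by \eqref{e4}, so $A(y_1)\le\ell_1$ with
probability tending to one. Outside $[y_1,y_2]$ the hazard rate is known, and
the blocks can be simulated directly. Inside, assign each point of $\Pi_1$ to
block $i$ with probability equal to the current contribution of that block to
$A$ divided by $\ell_1$, and discard it with the remaining probability.

Similarly, $\Pi_2$ can be generated from $\bT_{N,K}$ with error $o(1)$. With
probability tending to one, fewer than $K$ of the $N$ observations precede
$y_2$ and at least $\ell_2$ follow it. It then suffices to keep the $j$-th
point, if it lies in $[y_1,y_2]$, with probability
$\min(1,\ell_2/(N-j+1))$. By the triangle inequality, we need only show that
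every conversion of $\Pi_1$ into $\Pi_2$ has error tending to one.

Give $\xi$ the uniform prior. Let $\pi_{ij}=\E(\xi_j\mid\Pi_i)$ and
$\rho_{ij}=\E(\xi_j-\pi_{ij})^2=\E(1-\pi_{ij}^2)$. The $d$ intervals of
length $b$ give independent experiments. Put
$\beta_j=\int\varphi_j^2\lambda_0$, so that
$\ell_1\beta_j\asymp kb^{2s+1}=1$. The quantity $\E\sqrt{1-\pi_{1j}^2}$ is
the Hellinger affinity of the two Poisson laws on the $j$-th interval. It is
at least $\exp(-\ell_1\beta_j)$, and hence $\rho_{1j}\ge c$.

Realize $\Pi_2$ as $\Pi_1+\Pi'$, with $\Pi'$ independent of $\Pi_1$ given
$\xi$. By sufficiency, $\pi_{2j}=\E(\xi_j\mid\Pi_1,\Pi')$. Let
\[
Z_j=\int\varphi_j\{d\Pi'-(\ell_2-\ell_1)\lambda_0\,dy\},\qquad
\mu_j=(\ell_2-\ell_1)\beta_j\asymp\theta.
\]
Then $\E(Z_j\mid\xi,\Pi_1)=\mu_j\xi_j$ and $\E Z_j^2=\mu_j+\mu_j^2$. It
follows that $\E(\pi_{2j}-\pi_{1j})Z_j=\mu_j\rho_{1j}$, and by the
Cauchy--Schwarz inequality
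\begin{equation}\label{e7}
\rho_{1j}-\rho_{2j}=\E(\pi_{2j}-\pi_{1j})^2
\ge\frac{\mu_j\rho_{1j}^2}{1+\mu_j}\ge c\theta.
\end{equation}

Consider the loss $\sum_j(\xi_j-\pi_{2j}(\cdot))^2$. Evaluated at $\Pi_2$, it
is a sum of independent bounded terms and equals
$\sum_j\rho_{2j}+O_p(\sqrt d)$. Now evaluate it at a conversion
$\Psi(\Pi_1)$. Given $\Pi_1$ and $\Psi(\Pi_1)$, the $\xi_j$ are independent
with means $\pi_{1j}$. So the loss has conditional variance $O(d)$ and
conditional mean at least
\[
\sum_j(1-\pi_{1j}^2)=\sum_j\rho_{1j}+O_p(\sqrt d).
\]
By \eqref{e7} the two centerings differ by at least $cd\theta$, and
$d\theta^2\asymp\theta^3/b\to\infty$. The event that the loss exceeds their
midpoint thus has probability tending to zero in the first case and to one in
the second, uniformly in $\Psi$. Hence the error of $\Psi$, averaged over
$\xi$, tends to one. This proves (b). \qed

\vspace{10pt}

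\noindent{\it Proof of Theorem~\ref{thm5}.} Let $t=K/k$, and let $V$ be the
largest level of a recorded value. Since $t^2=o(m)$, for fixed $v$ we have
\[
P(mV\le t+v)=\big\{1-P(\Bin(m,(t+v)/m)\le r)\big\}^k
\to\exp(-e^{-x-v}/r!).
\]
The level $U$ of the last entry of $\bT_{N,K}$ equals
$(K/N)(1+O_p(K^{-1/2}))$.

For $N=n$, allocate the $K$ values to blocks as in a uniformly random
partition of the sample. This reproduces $\bX$ exactly unless $V>U$. Since
$mU=t+o_p(1)$, the upper bound follows.

For the lower bound, suppose first that $N\ge(1-(\log k)^{-2})n$. Then
$mU\le t+o_p(1)$. Apply Lemma~\ref{lem4}, with input $\bT_{N,K}$ and target
$\bX$, to the indicator of $((t+v)/m,1]$ and the threshold $1/2$. Letting
$v\downarrow0$ gives the required bound.

Suppose next that $N<(1-(\log k)^{-2})n$. Let $g$ be the indicator of
$[0,(\log k)^{-3}/m]$, and put $\nu=k(\log k)^{-3}$. Since
$a(u)\ge n(1-mu)$,
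\begin{align*}
S(\bX)&\ge\nu\big(1-(\log k)^{-3}\big)+O_p(\sqrt k),\\
S(\bT_{N,K})&\le\nu\big(1-(\log k)^{-2}\big)+O_p(\sqrt k).
\end{align*}
Lemma~\ref{lem4} gives $\delta_{\cF}^*\to1$ in this case, which completes the
proof. \qed

\end{document}
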